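# Short Proofs for Max-Quantile Grouped Infinite-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the problem of selecting, among several infinite-arm groups, one whose reservoir distribution has a nearly maximal $(1-\alpha)$-quantile. Lau, Ling, Shrivastava and Scarlett proved an instance-dependent upper bound on the number of arm pulls, and a worst-case lower bound matching it up to logarithmic factors. We give short, self-contained proofs of both. For the upper bound, one pigeonhole observation about confidence intervals controls all four gap terms at once. For the lower bound, one identity for posterior probabilities feeds directly into the chain rule for relative entropy. This treats any number of groups and also gives a $\log\frac1\delta$ dependence on the error probability.

## 1 Introduction

In pure-exploration bandit problems, a learner samples noisy arms in order to answer a question about their means. When arms are drawn from large populations, the question may concern the populations themselves, such as which has the highest median. The learner then faces two sources of error: the arms it has drawn may be unrepresentative, and their means are observed only through noise.

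Lau et al. (2023) formalized this as the *max-quantile grouped infinite-arm bandit* problem. Their main result has two parts. The first is an instance-dependent upper bound for a two-step algorithm. The second is a lower bound showing that, with tolerance $\epsilon$ in the quantile level and $\Delta$ in its value, the resulting worst-case cost of $\widetilde O(\epsilon^{-2}\Delta^{-2})$ pulls per group is nearly optimal. We give simpler proofs of both parts, after first describing the work on which they draw.

### 1.1 Related Work

**Finite-arm settings.** Successive elimination was analyzed by Even-Dar et al. (2006), and running it with geometrically shrinking confidence intervals is standard (e.g., Karnin et al., 2013). Our elimination rules and gaps are those of Lau et al. (2023), who built on Wang and Scarlett (2021). The pigeonhole observation is known in the study of selection under interval uncertainty, a subject going back to Kahan (1991). It is stated explicitly by Erlebach et al. (2021), and we include its one-line proof.

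**Infinite-arm settings.** Drawing a fixed set of arms and then solving a finite problem is the approach of Aziz et al. (2018). Wang et al. (2022) combine it with phased elimination to estimate quantiles and other functionals of a single reservoir.

**Lower bounds.** We follow the classical scheme of planting one good alternative among identical ones (Auer et al., 2002), together with the chain rule and data processing (Kaufmann et al., 2016; Garivier et al., 2019). Two-point reservoirs and the comparison of their posteriors already appear within the proof of Lau et al. (2023). Earlier, Lee and Valiant (2021) obtained tight bounds, including the $\log\frac1\delta$ factor, for estimating the proportions in one such reservoir. Their argument also covers unbalanced proportions, and uses a reduction to single-coin algorithms followed by Hellinger estimates. Adar (2025) applies posterior comparisons and the chain rule to a similar mixture in the context of conditional sampling.

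## 2 Problem Setup and Contributions

**Arms and groups.** There is a finite set $\mathcal G$ of at least two groups. Group $G$ has an unknown reservoir CDF $F_G$ on $[0,1]$, with quantile function $F_G^{-1}(u)=\inf\{x\in[0,1]:F_G(x)\ge u\}$. Requesting an arm $j$ from $G$ is free. Its hidden mean is $\mu_j=F_G^{-1}(U_j)$, where the $U_j$ are independent and uniform on $[0,1]$. Given the means, pulls return independent rewards, whose distributions are determined by the means of the pulled arms. We write $T$ for the total number of pulls. Logarithms are natural unless indicated.

**Success criterion.** Fix $\alpha,\Delta,\delta\in(0,1)$ and $0<\epsilon<\min(\alpha,1-\alpha)$, and let $q_G^{\pm}=F_G^{-1}(1-\alpha\pm\epsilon)$. The returned group $\widehat G$ should satisfy
$$q_{\widehat G}^{+}\ \ge\ \max_{G\in\mathcal G}q_G^{-}-\Delta. \tag{1}$$

**Summary of contributions.**

- Theorem 2 gives the main upper bound of Lau et al. (2023, Section 3.4), with the same gaps and success probability. Their auxiliary lemma on quantile confidence bounds, four-case analysis of elimination, and separate correctness argument are replaced by one short lemma. No law of the iterated logarithm or cell-by-cell count of arms is needed.
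- Theorem 3 gives their lower bound (Section 4 of their paper) over its whole parameter range, with an explicit dependence on $\delta$. The proof needs no likelihood-ratio drift estimates, confidence amplification, or reduction to two groups.

We import only Hoeffding-type tail bounds and elementary properties of relative entropy. We do not treat the multi-step refinement in their Section 3.5.

## 3 Algorithm and Upper Bound

We use the same noise model as Lau et al. (2023).

**Assumption 1.** A reward $X$ from an arm of mean $\mu$ satisfies $\mathbb E[e^{s(X-\mu)}]\le e^{s^2/2}$ for all $s\in\mathbb R$.

### 3.1 Description of the Algorithm

Define
$$N=\Big\lceil\frac1{2\epsilon^2}\log\frac{2|\mathcal G|}{\delta}\Big\rceil,\qquad n=N|\mathcal G|,\qquad k=\lceil(1-\alpha)N\rceil,$$
and, for each round $r\ge1$,
$$w_r=2^{-r},\qquad t_r=\Big\lceil\frac8{w_r^2}\log\frac{4nr^2}{\delta}\Big\rceil.$$
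The following is the algorithm of Lau et al. (2023) with the pulls arranged in batches. Appendix D explains how the proof also applies to their original schedule.

> **Algorithm 1.** Request $N$ arms from each group, and declare all arms and groups active. For $r=1,2,\dots$:
>
> 1. Pull each active arm $j$ until it has $t_r$ pulls in total. Let $I_j=[\ell_j,u_j]$ be the interval of length $w_r$ centered at its empirical mean. Eliminated arms keep their last intervals.
> 2. For each active group $G$, let $I_G=[\ell_G,u_G]$, where $\ell_G$ and $u_G$ are the $k$-th smallest $\ell_j$ and the $k$-th smallest $u_j$ over all $N$ of its arms. Let $\widehat G$ maximize $\ell_G$ among active groups, and set $\lambda=\ell_{\widehat G}$.
> 3. Permanently eliminate each group with $u_G<\lambda$, along with its arms. In each remaining group $G$, permanently eliminate the arms with $I_j\cap I_G=\emptyset$.
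> 4. If one group remains or $w_r\le\Delta$, return $\widehat G$.

### 3.2 Guarantee for the Finite-Arm Step

Let $\theta_G$ be the $k$-th smallest mean among the arms requested from $G$, and let $\theta^*=\max_G\theta_G$. Set $\Delta_G=\theta^*-\theta_G$, and let $\Delta_0$ be the second smallest of the $\Delta_G$, counted with multiplicity. The gap of an arm $j$ from $G$ is
$$\Delta_j=\max\{\Delta,\ \Delta_G,\ \Delta_0,\ |\mu_j-\theta_G|\}\in(0,1].$$
We call a run *valid* if $\mu_j\in I_j$ for every arm in every round.

**Lemma 1 (Elimination).** *In a valid run, the returned group satisfies $\theta_{\widehat G}\ge\theta^*-\Delta$, and every arm $j$ pulled after round $r$ satisfies $\Delta_j\le2w_r$.*

The proof is in Appendix A. The point is that each group's interval lies inside the interval of one of its active arms. The surviving groups therefore have short intervals, all passing through the same point $\lambda$.

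### 3.3 Correctness and Number of Arm Pulls

We now state the guarantee in terms of the reservoirs. Let $b_1<\dots<b_m$ be the points of $(1-\alpha)+\epsilon\mathbb Z$ in $[0,1)$, and let $b_{m+1}=1$. Set $\widetilde\Delta_G=\max_{G'}q_{G'}^--q_G^+$, and let $\widetilde\Delta_0$ be the second smallest of these values, again with multiplicity. For $1\le i\le m$, define
$$\widetilde\Delta_{G,i}=\max\big\{\Delta,\ \widetilde\Delta_G,\ \widetilde\Delta_0,\ q_G^--F_G^{-1}(b_{i+1}),\ F_G^{-1}(b_i)-q_G^+\big\}. \tag{2}$$
The cost of an arm with gap $x\in(0,1]$ will be bounded by the decreasing function
$$\phi(x)=\frac{c}{x^2}\log\Big(\frac n\delta\log\frac e{x^2}\Big),\qquad c=770.$$

**Theorem 2 (Upper Bound).** *Under Assumption 1, with probability at least $1-3\delta$, Algorithm 1 returns a group satisfying (1) and uses*
$$T\ \le\ 3\epsilon N\sum_{G\in\mathcal G}\sum_{i=1}^m\phi(\widetilde\Delta_{G,i}) \tag{3}$$
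*pulls. Moreover, $T\le n\phi(\Delta)$ in every run. If $\delta<\epsilon$, both bounds are at most*
$$d\,\frac{|\mathcal G|}{\epsilon^2\Delta^2}\Big(\log^2\frac{|\mathcal G|}\delta+\log\frac{|\mathcal G|}\delta\cdot\log\log\frac e\Delta\Big) \tag{4}$$
*for a universal constant $d$.*

The proof is in Appendix B. It applies Hoeffding's inequality three times per group: twice to locate $\theta_G$, and once to bound the total cost of the group's arms.

## 4 Lower Bound

Since (4) holds in every run, it also bounds $\mathbb E[T]$. The next result shows that it is tight up to logarithmic factors.

**Theorem 3 (Worst-Case Lower Bound).** *Let $\alpha=\frac12$, $\epsilon,\Delta\in(0,\frac14)$, $\delta\in(0,\frac12)$ and $|\mathcal G|\ge2$. Suppose that an algorithm, possibly randomized, returns a group satisfying (1) with probability at least $1-\delta$ on every instance with Bernoulli rewards. Then on some such instance,*
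$$\mathbb E[T]\ \ge\ \frac{|\mathcal G|-1}{700\,\epsilon^2\Delta^2}\,\log\frac1{4\delta(1-\delta)}.$$
*In particular, $\mathbb E[T]=\Omega\big(\frac{|\mathcal G|}{\epsilon^2\Delta^2}\big)$ for each fixed $\delta\in(0,\frac12)$.*

The proof is in Appendix C. It uses arms of mean $\frac12\pm\Delta$ in proportions $\frac12\pm2\epsilon$. Whatever has been observed, swapping the proportions changes the posterior probability of an arm's type by at most $4\epsilon$. The probability that its next reward is 1 thus changes by $O(\epsilon\Delta)$, so each pull contributes $O(\epsilon^2\Delta^2)$ relative entropy.

## 5 Conclusion

We have reduced the upper bound for max-quantile grouped bandits to a containment between intervals, and the lower bound to the information in a single pull. Our lower bound concerns a worst-case instance, and it would be interesting to extend the per-pull argument to instance-dependent bounds for general reservoirs.

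## References

- T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444, 2025.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.
- T. Erlebach, M. Hoffmann and M. S. de Lima. Round-competitive algorithms for uncertainty problems with parallel queries. *STACS*, 2021.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- S. Kahan. A model for data in motion. *STOC*, 1991.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
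- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- I. Lau, Y. H. Ling, M. Shrivastava and J. Scarlett. Max-quantile grouped infinite-arm bandits. *ALT*, PMLR 201:909–945, 2023. arXiv:2210.01295.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
- Z. Wang and J. Scarlett. Max-min grouped bandits. arXiv:2111.08862, 2021.

## Appendix A. Proof of Lemma 1 (Elimination)

Fix a round $r$ and a group $G$ active at its start. Order statistics are monotone in their arguments, so validity gives $\theta_G\in I_G$. The same was true in earlier rounds, so *the interval of a previously eliminated arm of $G$ does not contain $\theta_G$.*

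At least $k$ arms of $G$ have $\ell_j\le\ell_G$, and at least $N-k+1$ have $u_j\ge u_G$. Some arm does both, and so has $I_j\supseteq I_G\ni\theta_G$. This arm cannot have been eliminated earlier, and hence $I_G$ has length at most $w_r$. Every group surviving round $r$ has $\ell_G\le\lambda\le u_G$, and therefore satisfies
$$|\theta_G-\lambda|\le w_r. \tag{5}$$

The group $\widehat G$ always survives. So does a group $G^*$ attaining $\theta^*$, since $u_{G^*}\ge\theta^*\ge\theta_{\widehat G}\ge\lambda$. Thus, if the algorithm stops in round $r$, either $\widehat G=G^*$, or $w_r\le\Delta$ and $\theta^*\le\lambda+w_r\le\theta_{\widehat G}+\Delta$.

If it continues, then $\Delta<w_r$. By (5), every surviving group has $\Delta_G\le2w_r$. There are at least two of them, so $\Delta_0\le2w_r$. Finally, a surviving arm $j$ of $G$ has $I_j\cap I_G\ne\emptyset$, so $|\mu_j-\theta_G|\le2w_r$. Hence $\Delta_j\le2w_r$. ∎

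## Appendix B. Proof of Theorem 2 (Upper Bound)

**Step 1: The cost of one arm.** Condition on the means and draw each arm's rewards in advance. By the sub-Gaussian tail bound, the average of an arm's first $t_r$ rewards misses its mean by more than $w_r/2$ with probability at most $2e^{-t_rw_r^2/8}\le\frac{\delta}{2nr^2}$. Summing over arms and rounds, the run is valid with probability at least $1-\delta$.

Suppose that $x\in(0,1]$ and $2^r\le4/x$, and put $y=\frac n\delta\log\frac e{x^2}\ge2$. Then $r\le2\log\frac e{x^2}$, so
$$t_r\le1+\frac{128}{x^2}\log(16y^2)\le\phi(x). \tag{6}$$
In a valid run, the last round $r$ in which arm $j$ is pulled satisfies $2^r\le4/\Delta_j$. This is trivial for $r=1$ and follows from Lemma 1 otherwise. Thus arm $j$ is pulled at most $\phi(\Delta_j)$ times.

**Step 2: The requested arms.** For a fixed group and a fixed measurable $f:[0,1]\to[0,1]$, Hoeffding's inequality states that
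$$\frac1N\sum_{j\text{ from }G}f(U_j)<\int_0^1f(u)\,du+\epsilon \tag{7}$$
except with probability at most $e^{-2N\epsilon^2}\le\frac\delta{2|\mathcal G|}$.

Partition $[0,1]$ into the cells $J_1=[0,b_2]$ and $J_i=(b_i,b_{i+1}]$ for $2\le i\le m$. Let $S_G=\sum_{i=1}^m\phi(\widetilde\Delta_{G,i})$, and let $h_G$ be the function equal to $\phi(\widetilde\Delta_{G,i})/S_G$ on $J_i$. Each cell has length at most $2\epsilon$, so $\int_0^1h_G\le2\epsilon$.

With probability at least $1-\frac52\delta$, the run is valid and (7) holds for every group with each of
$$f(u)=\mathbf 1\{u<1-\alpha-\epsilon\},\qquad f(u)=\mathbf 1\{u>1-\alpha+\epsilon\},\qquad f(u)=h_G(u).$$
We work on this event. By the first choice, fewer than $k$ of the group's $U_j$ lie below $1-\alpha-\epsilon$. By the second, at least $k$ are at most $1-\alpha+\epsilon$. Since $F_G^{-1}$ is nondecreasing,
$$q_G^-\le\theta_G\le q_G^+. \tag{8}$$
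Lemma 1 now gives $q_{\widehat G}^+\ge\theta_{\widehat G}\ge\theta^*-\Delta\ge\max_Gq_G^--\Delta$, which is (1).

**Step 3: The total cost.** By (8), $\widetilde\Delta_G\le\Delta_G$ for all $G$, and taking second smallest values gives $\widetilde\Delta_0\le\Delta_0$. For an arm $j$ from $G$ with $U_j\in J_i$, (8) also gives
$$q_G^--F_G^{-1}(b_{i+1})\le\theta_G-\mu_j,\qquad F_G^{-1}(b_i)-q_G^+\le\max\{\mu_j-\theta_G,\,0\},$$
where the $0$ covers $i=1$, since $b_1<1-\alpha$. Hence $\widetilde\Delta_{G,i}\le\Delta_j$, and by Step 1 the arm is pulled at most $\phi(\widetilde\Delta_{G,i})=S_Gh_G(U_j)$ times. By (7) with $f=h_G$, group $G$ receives at most $3\epsilon NS_G$ pulls. This proves (3).

For the remaining claims, every run ends by the first round with $2^{-r}\le\Delta$, so (6) gives $T\le n\phi(\Delta)$. Since $\epsilon m\le2$, the right side of (3) is at most $6n\phi(\Delta)$. Finally, $n=O\big(\frac{|\mathcal G|}{\epsilon^2}\log\frac{|\mathcal G|}\delta\big)$, and $\delta<\epsilon$ implies $\log\frac n\delta=O\big(\log\frac{|\mathcal G|}\delta\big)$. Substituting gives (4). ∎

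## Appendix C. Proof of Theorem 3 (Worst-Case Lower Bound)

Let $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The inequality $\log z\le z-1$ gives $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$.

**The instances.** Each arm is Bernoulli and is either *high*, with mean $\frac12+\Delta$, or *low*, with mean $\frac12-\Delta$. Put $p=\frac12+2\epsilon$ and $\bar p=1-p$. Under $\mathbb P_0$, every group produces high arms with probability $\bar p$. Under $\mathbb P_G$, this probability is changed to $p$ for group $G$ alone. In the latter instance, $q_G^-=\frac12+\Delta$ and $q_{G'}^+=\frac12-\Delta$ for all $G'\ne G$, so only $G$ satisfies (1).

**One pull.** Condition on the algorithm's random seed and the rewards so far, which determine the next arm pulled. Let $x$ and $y$ be the conditional probabilities that it returns 1 under $\mathbb P_0$ and $\mathbb P_G$, respectively. The means are independent a priori and the likelihood of the history factors over arms. The posterior of this arm therefore depends only on its own prior and rewards. In particular, $x=y$ if the arm is not from $G$.

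If it is from $G$, let $a,b>0$ be the likelihoods of its past rewards for a high and a low arm, with $a=b=1$ for a new arm. Its two posterior probabilities of being high differ by
$$\frac{pa}{pa+\bar pb}-\frac{\bar pa}{\bar pa+pb}=\frac{(p-\bar p)\,ab}{ab+p\bar p\,(a-b)^2}\in[0,4\epsilon]. \tag{9}$$
Thus $|x-y|\le8\epsilon\Delta$. Since $y\in[\frac14,\frac34]$, we obtain $\mathrm{kl}(x,y)\le\frac{16}3(8\epsilon\Delta)^2\le350\,\epsilon^2\Delta^2$.

**All pulls.** Let $T_G$ count the pulls from $G$. Consider the seed together with the first $s$ rewards, padded with zeros after termination. By the chain rule, the relative entropy between its laws under $\mathbb P_0$ and $\mathbb P_G$ is the $\mathbb P_0$-expectation of the sum of $\mathrm{kl}(x,y)$ over these pulls. By data processing, this is at least $\mathrm{kl}(\mathbb P_0[E],\mathbb P_G[E])$ for any event $E$ that they determine. For the event $E_s$ that $G$ is returned within $s$ pulls, we get
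$$\mathrm{kl}\big(\mathbb P_0[E_s],\mathbb P_G[E_s]\big)\le350\,\epsilon^2\Delta^2\,\mathbb E_0[T_G].$$

At least $|\mathcal G|-1$ groups have $\mathbb P_0[\widehat G=G]\le\frac12$. For each of them, $\mathbb P_0[E_s]\le\frac12$ for all $s$, while $\lim_{s\to\infty}\mathbb P_G[E_s]\ge1-\delta>\frac12$. Since $\mathrm{kl}$ increases as either argument moves away from the other, letting $s\to\infty$ gives
$$350\,\epsilon^2\Delta^2\,\mathbb E_0[T_G]\ \ge\ \mathrm{kl}\big(\tfrac12,1-\delta\big)=\frac12\log\frac1{4\delta(1-\delta)}.$$
Summing over these groups proves the theorem. ∎

## Appendix D. Comparison to the Original Statements and Proofs

**The gaps.** Lau et al. (2023) write the last two terms of (2) as a definition with three cases. With $\kappa=\lfloor\frac{1-\alpha}\epsilon\rfloor$, they use the first term if $i<\kappa-1$, the second if $i>\kappa+1$, and zero otherwise. Since $b_{\kappa+1}=1-\alpha$, each term is nonpositive outside its range, so the maximum in (2) is exactly their gap. Their $\widetilde\Delta_0$ is the minimum of $\widetilde\Delta_G$ after removing one maximizer of $q_G^+$, which is the second smallest value.

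**The iterated logarithms.** Their bounds are printed with $\log\frac1{x^2}$ and $\log\log\frac1\Delta$, which make the bounds negative as the gaps approach 1. We insert the customary factor $e$. For gaps bounded away from 1, this changes only the constants.

**The sampling schedule.** Their subroutine takes $t_r=r$, with widths satisfying $w_r^2=O\big(\frac1r\log(\frac n\delta\log(er))\big)$, and treats eliminations as permanent in its analysis. In place of $w_r\le\Delta$, it tests whether $\max_Gu_G-\lambda\le\Delta$ over the surviving groups.

Appendix A does not use the values of $t_r$ or $w_r$. In a valid run, their test passes whenever $w_r\le\Delta$, because each $I_G$ has length at most $w_r$. When it passes, $\theta^*\le u_{G^*}\le\lambda+\Delta\le\theta_{\widehat G}+\Delta$. So Lemma 1 holds for their subroutine too. Solving $\Delta_j\le2w_r$ for $r$ bounds the pulls of arm $j$ by $O(\phi(\Delta_j))$. The proofs of (1) and (3) then apply unchanged, up to the value of $c$, on the event that their confidence intervals are valid.

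**The lower bound.** Their proof contains a version of (9) with a larger constant. It uses that estimate, a martingale identity and a derivative bound to control the growth of an expected likelihood ratio. Further reductions then handle the error probability, the stopping time, the exchange of the two instances and the number of groups. Applying the chain rule directly after (9), from the common reference instance $\mathbb P_0$, removes these steps.
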